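# CREDIBLE INTERVALS AND LOCALLY UNIFORM PRIORS IN ONE-PARAMETER MODELS

Claude

*Autonomous unpublished manuscript*

Consider a sample from a regular one-parameter model, and a proper prior that need not have a density. For which priors does a 95% credible interval have coverage tending to 95%? At any θ₀ in the support of the prior, both tail error rates of the equal-tailed interval tend to 2.5% if and only if the prior is locally uniform at θ₀ in Hartigan's sense. The whole posterior is then asymptotically normal. The same holds for any two posterior quantiles, and if their coverages tend to any two distinct limits in (0, 1), the prior is locally a power law. If only the total coverage of one quantile interval is asymptotically exact, local uniformity still follows outside a σ-porous set. This set has Lebesgue measure zero but may have Hausdorff dimension one.

*Key words and phrases.* Bernstein–von Mises theorem, coverage, matching priors, regular variation.

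**1. Introduction.** Let $X_1,\dots,X_n$ be sampled from a positive density $f_\theta$, where $\theta$ lies in an open interval $\Theta$. We assume throughout that the model is *regular*: $l_\theta=\log f_\theta$ is twice continuously differentiable in $\theta$, and the following hold under each $\theta_0$.

(R1) The supremum of $|\ddot l_\theta|$ over some neighbourhood of $\theta_0$ is square integrable, $\mathbb E\dot l_{\theta_0}=0$, and $\mathbb E\dot l_{\theta_0}^2=-\mathbb E\ddot l_{\theta_0}=I\in(0,\infty)$.

(R2) For each $\delta>0$ there is $c>0$ such that $\sup_{|\theta-\theta_0|>\delta}\sum_i(l_\theta-l_{\theta_0})(X_i)\le -cn$ with probability tending to 1.

The normal location model is the basic example.

Let $P$ be any proper prior on $\Theta$. Write $H_n$ for the posterior distribution function and $Q_n(\alpha)=\inf\{\theta:H_n(\theta)\ge\alpha\}$ for its quantiles. The *coverage* of $Q_n(\alpha)$ is

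$$C_n(\alpha,\theta)=\mathbb P_\theta\{\theta<Q_n(\alpha)\}=\mathbb P_\theta\{H_n(\theta)<\alpha\},\qquad 0<\alpha<1.$$

We put $Q_n(0)=-\infty$ and $Q_n(1)=\infty$, with coverages 0 and 1. The credible interval $[Q_n(\alpha),Q_n(\beta))$ then has coverage $C_n(\beta,\theta)-C_n(\alpha,\theta)$.

Set $\sigma_n=(nI)^{-1/2}$ and $Z_n=\sigma_n\sum_i\dot l_{\theta_0}(X_i)$. The posterior is *asymptotically normal* at $\theta_0$ if

$$\sup_x|H_n(\theta_0+\sigma_nx)-\Phi(x-Z_n)|\to0$$

in probability under $\theta_0$. Hartigan (1996) showed, for a normal mean, that this happens exactly when $P$ meets a tail condition and is *locally uniform* at $\theta_0$. Local uniformity means that the measures

$$P_r(\cdot)=\frac{P(\theta_0+r\,\cdot\,)}{P[\theta_0-r,\theta_0+r]}$$

converge vaguely to a multiple of Lebesgue measure as $r\to0$.

A frequentist who reports a 95% interval seems to need much less than a normal posterior. Which priors give the right coverage for that one interval? We will show that essentially no further priors are admitted.

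First, if two quantiles have asymptotically correct coverage at a single point of the support of $P$, then $P$ is locally uniform there, and so all quantiles have correct coverage (Theorem 2). No density, rate of contraction or limiting form of the posterior is assumed. The reason is a renewal equation for the round trips of an Ornstein–Uhlenbeck process between two levels.

Second, the total coverage of one interval is not enough at a single point, because errors in the two tails may cancel. But they can cancel only on a σ-porous set of points (Theorem 4). This set may have dimension one (Theorem 5). As an application, Hartigan's binary fraction priors fail to have asymptotically exact coverage at almost every point (Theorem 6).

The theory of matching priors [Welch and Peers (1963), Hartigan (1966), Datta and Mukerjee (2004)] starts from a smooth positive prior density. First-order coverage is then automatic, and the problem is to remove smaller errors. Lindley (1958) and Fraser (2011) study exact agreement of posterior and confidence at all levels. Müller and Norets (2016) and Duanmu, Roy and Smith (2020) obtain valid coverage at one level from priors chosen for that level and sample size. I know of no earlier result that deduces posterior normality from coverage at finitely many levels.

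The nearest relatives of Theorem 2 are in analysis. They are the converses of Fatou's theorem by Loomis (1943) and Gehring (1960), and the Mercerian theorems of Drasin and Shea (1976) and Bingham and Inoue (1999), which deduce regular variation from convergence of a ratio. We borrow the method of tangent measures from Preiss (1987). The stopping of mixture martingales on square root boundaries is from Shepp (1967) and Robbins and Siegmund (1970).

**2. Magnifying the prior.** Take $\theta_0=0$, a point of the support of $P$, and let $L_n(\theta)=\prod_i f_\theta(X_i)/f_0(X_i)$. For any $\delta_n\to0$, uniformly in $|\sigma_nu|\le\delta_n$,

$$\log L_n(\sigma_nu)=uZ_n-\tfrac12u^2(1+o_p(1)),\tag{1}$$

$$\log L_n(\sigma_nu)=u(Z_n+o_p(1))-nD(\sigma_nu),\tag{2}$$

where $D(\theta)=\mathbb E_0(l_0-l_\theta)=O(\theta^2)$. The first formula is Taylor's theorem. For the second, (R1) makes the scores $\dot l_t$, $t$ near 0, a Donsker class [van der Vaart (1998), Example 19.7]. Their empirical process therefore oscillates by $o_p(1)$ on $|t|\le\delta_n$, and we integrate over $t$.

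For some $c$ and all small $\varepsilon$, we have $\int L_n\,dP\ge e^{-c\varepsilon n}P[-\varepsilon,\varepsilon]$ with probability tending to 1. With (R2), this makes the posterior consistent. We let $\delta_n\to0$ so slowly that $\delta_n/\sigma_n\to\infty$ and the posterior mass outside $[-\delta_n,\delta_n]$ is $o_p(1)$.

If $\theta_n/\sigma_n\to x$, then (1) and Le Cam's lemmas show that terms which are $o_p(1)$ under 0 remain so under $\theta_n$, and that $Z_n\Rightarrow N(x,1)$ under $\theta_n$.

Say that $P$ is *doubling* at 0 if $P[-2r,2r]/P[-r,r]$ is bounded. When this fails, coverage ceases to depend on the level.

LEMMA 1. *If $P$ is not doubling at 0, there are $z_0\in[-\infty,\infty]$ and a subsequence of sample sizes along which*

$$C_n(\alpha,\theta_n)\to\Phi(x-z_0)$$

*whenever $0<\alpha<1$ and $\theta_n/\sigma_n\to x$.*

PROOF. Choose $r_j\to0$ with $R_j=P[-2r_j,2r_j]/P[-r_j,r_j]\to\infty$. Choose $n=n_j$ so that $K_j=r_j/\sigma_n\to\infty$ and $K_j^2=o(\log R_j)$. We may suppose $\delta_n\ge2r_j$. Let $N_-(z)$ and $N_+(z)$ be the $P$-integrals of $\exp(z\theta/\sigma_n-nD(\theta))$ over $[-\delta_n,0]$ and $(0,\delta_n]$.

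For fixed $z$, the exponent is $O(K_j^2)$ on $[-2r_j,2r_j]$. The share of $[-r_j,r_j]$ in $N_-(z)+N_+(z)$ is thus at most $e^{O(K_j^2)}/R_j$, which tends to 0. In the same way, by (1), the posterior mass of $[-r_j,r_j]$ is $o_p(1)$.

The functions $F_j=N_-/(N_-+N_+)$ are nonincreasing, so along a subsequence they converge pointwise to some $F$. If $F(z)<1$, then eventually at least half of $N_+(z)$ comes from $\theta>r_j$. For $z'>z$ this gives

$$N_+(z')\ge\tfrac12e^{(z'-z)K_j}N_+(z),\qquad N_-(z')\le N_-(z),$$

so $F(z')=0$. Hence $F$ is 1 to the left of some $z_0$ and 0 to the right.

By (2), for each $\varepsilon>0$, with probability tending to 1,

$$F_j(Z_n+\varepsilon)-\varepsilon\le H_n(0)\le F_j(Z_n-\varepsilon)+\varepsilon.$$

Since $|\theta_n|<r_j$ eventually, $H_n(\theta_n)=H_n(0)+o_p(1)=1\{Z_n<z_0\}+o_p(1)$. Contiguity completes the proof. □

Now suppose $P$ is doubling at 0. There are constants $c,d$ such that

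$$P_r[-R,R]\le cR^d,\qquad P_r[-1/R,1/R]\ge c^{-1}R^{-d}\qquad(R\ge1).\tag{3}$$

Every sequence of radii tending to 0 therefore has a subsequence $r_j$ along which the restrictions of $P_{r_j}$ to $(-\infty,0]$ and $(0,\infty)$ converge vaguely on $\mathbb R$, to $\nu_-$ and $\nu_+$, say. Either may have an atom at 0. We call $\nu=\nu_-+\nu_+$ a *tangent* of $P$. It has polynomial growth, and 0 is in its support.

For a prior $\nu$ and one observation $y$ from $N(u,s^2)$, the posterior distribution function of $u$ is

$$H(x,y,s)=\frac{\int_{u\le x}\phi((y-u)/s)\,d\nu(u)}{\int\phi((y-u)/s)\,d\nu(u)}.$$

LEMMA 2. *Let $\nu$ be the tangent along $r_j$, and let $n=n_j$ satisfy $\sigma_n/r_j\to s\in(0,\infty)$. Then*

$$H_n(0)=\frac{\int\phi(Z_n-u/s)\,d\nu_-(u)}{\int\phi(Z_n-u/s)\,d\nu(u)}+o_p(1).$$

*If $\theta_j/r_j\to x$ and $\nu\{x\}=0$, then $H_n(\theta_j)=H(x,sZ_n,s)+o_p(1)$. Under $\theta_j$ this converges in law to $H(x,x+sZ,s)$, where $Z\sim N(0,1)$.*

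PROOF. By (1), $L_n(r_ju)=\exp(uZ_n/s-u^2/2s^2)+o_p(1)$ uniformly for bounded $u$. Also $L_n(r_ju)\le\exp(O_p(1)-u^2/4s^2)$ uniformly for $|r_ju|\le\delta_n$, with probability tending to 1. This bound and (3) make the contribution of large $|u|$ negligible. On bounded sets we apply vague convergence, which holds uniformly for bounded values of $Z_n$. Finally, $sZ_n\Rightarrow N(x,s^2)$ under $\theta_j$. □

Since $\sigma_{n+1}/\sigma_n\to1$, such $n_j$ exist for every $s$.

**3. Two correct quantiles equivalent to local uniformity.** For $\rho>0$ and $0<p<1$, the *power law* with parameters $(\rho,p)$ has density $p\rho u^{\rho-1}$ for $u>0$ and $(1-p)\rho|u|^{\rho-1}$ for $u<0$. Say that $P$ is *locally a power law* if $P_r$ converges vaguely to one of these as $r\to0$. Local uniformity is the case $(1,\frac12)$.

We first solve the limiting problem. For measures $\nu_-$ on $(-\infty,0]$ and $\nu_+$ on $[0,\infty)$, of polynomial growth and not both zero, put

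$$M_\pm(t,w)=\int\exp(uw-u^2t/2)\,d\nu_\pm(u).$$

If $W$ is a Brownian motion, $e^{-v/2}W(e^v)$ is an Ornstein–Uhlenbeck process. Let $T(z,z')$ be its passage time from $z$ to $z'\ne z$. This time is positive and finite. Its law has no atoms and does not depend on the starting time.

THEOREM 1. *Let $z_1>z_2$ and $c_1>c_2>0$. Up to a constant factor, the equations*

$$M_+(t,z_i\sqrt t)=c_iM_-(t,z_i\sqrt t),\qquad t>0,\quad i=1,2,\tag{4}$$

*have exactly one solution $(\nu_-,\nu_+)$. It consists of the two halves of a power law, whose exponent is the root of*

$$\mathbb E e^{-\rho T/2}=c_2/c_1.\tag{5}$$

*Here $T$ is the sum of independent copies of $T(z_1,z_2)$ and $T(z_2,z_1)$.*

PROOF. Start $W$ at time $t_0>0$. The process $M_+(t,W(t))$ is a continuous martingale. It is bounded as long as $W(t)\le z'\sqrt t$, because for $u\ge0$ and $t\ge t_0$,

$$uz'\sqrt t-u^2t/2\le z'^2-u^2t_0/4.$$

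Likewise $M_-(t,W(t))$ is bounded as long as $W(t)\ge z'\sqrt t$. Writing $m_\pm(v,z)=M_\pm(e^v,ze^{v/2})$, we obtain by optional stopping

$$\begin{aligned}m_+(v,z)&=\mathbb E\,m_+(v+T(z,z'),z')&&(z<z'),\\ m_-(v,z)&=\mathbb E\,m_-(v+T(z,z'),z')&&(z>z').\end{aligned}\tag{6}$$

Suppose (4) holds. Follow $m_-$ from $z_1$ down to $z_2$, exchange it there for $m_+$, and follow $m_+$ back up:

$$\begin{aligned}m_+(v,z_1)&=c_1\,\mathbb E\,m_-(v+T(z_1,z_2),z_2)\\&=\frac{c_1}{c_2}\,\mathbb E\,m_+(v+T(z_1,z_2),z_2)=\frac{c_1}{c_2}\,\mathbb E\,m_+(v+T,z_1).\end{aligned}$$

We use a case of the theorem of Deny (1960); see also Lau and Rao (1982). If $\mu$ is a finite nonatomic measure on $(0,\infty)$, every positive continuous solution of $m(v)=\int m(v+w)\,d\mu(w)$ on $\mathbb R$ is a multiple of $e^{-\lambda v}$, where $\int e^{-\lambda w}d\mu(w)=1$. Thus $m_+(v,z_1)$ is a multiple of $e^{-\rho v/2}$, where $\rho>0$ is the unique root of (5).

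By (6), the same is true of $m_+(v,z)$ for each $z<z_1$. That is,

$$M_+(b^2,bz)=b^{-\rho}M_+(1,z),\qquad b>0,\quad z<z_1.$$

By uniqueness of Laplace transforms, the image of $\nu_+$ under $u\mapsto bu$ is $b^{-\rho}\nu_+$. Hence $\nu_+[0,x]=k_+x^\rho$. Since $m_-(v,z_2)=m_+(v,z_2)/c_2$, the same argument gives $\nu_-[-x,0]=k_-x^\rho$. The equation for $i=1$ determines $k_+/k_-$.

Conversely, take $\rho$ from (5) and choose $k_+/k_-$ to satisfy the equation for $i=1$. Each $m_\pm(v,z)$ is then a multiple of $e^{-\rho v/2}$. By (6), the ratio $m_+/m_-$ at $z_2$ is $c_1\mathbb Ee^{-\rho T/2}=c_2$. □

THEOREM 2. *Let the model be regular, let $\theta_0$ be in the support of the proper prior $P$, and fix $0<\alpha_1<\alpha_2<1$.*

(a) *The coverages $C_n(\alpha_i,\theta_0)$ converge to limits $0<\gamma_1<\gamma_2<1$ if and only if $P$ is locally a power law at $\theta_0$. The map $(\rho,p)\mapsto(\gamma_1,\gamma_2)$ is a bijection onto the set of all such pairs.*

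(b) *The following are equivalent:*

1. *$C_n(\alpha_i,\theta_0)\to\alpha_i$ for $i=1,2$;*
2. *$P$ is locally uniform at $\theta_0$;*
3. *the posterior is asymptotically normal at $\theta_0$;*
4. *$C_n(\alpha,\theta_0)\to\alpha$ for every $\alpha$.*

PROOF. Take $\theta_0=0$, and suppose the limits $\gamma_i$ exist. They differ, so $P$ is doubling by Lemma 1. Take any tangent and any $t=s^{-2}>0$. By Lemma 2, along a suitable sequence of sample sizes, $H_n(0)\Rightarrow F_t(Z)$, where

$$F_t(z)=\frac{M_-(t,z\sqrt t)}{M_-(t,z\sqrt t)+M_+(t,z\sqrt t)}.$$

The continuous function $F_t$ is either constant or strictly decreasing. A constant would differ from one of the $\alpha_i$, making the corresponding $\gamma_i$ equal to 0 or 1. So $F_t$ is strictly decreasing, and $\mathbb P\{F_t(Z)<\alpha_i\}=\gamma_i$.

It follows that $F_t(z_i)=\alpha_i$ for $z_i=-\Phi^{-1}(\gamma_i)$. This is (4) with $c_i=(1-\alpha_i)/\alpha_i$. By Theorem 1 all tangents are multiples of one power law. They have no atoms, so they give $[-1,1]$ mass 1 and coincide. Thus $P_r$ converges.

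Conversely, if $P$ is locally a power law, it is doubling, and $F_1$ decreases strictly from 1 to 0. Lemma 2 gives limits $0<\gamma_1<\gamma_2<1$. Theorem 1 shows that each such pair arises from exactly one power law. This proves (a).

For the uniform law, $F_1(z)=\Phi(-z)$ and $\gamma_i=\alpha_i$. So 1 implies 2. Under 2, Lemma 2 gives $H_n(\sigma_nx)=\Phi(x-Z_n)+o_p(1)$ for each $x$. Monotonicity and the tightness of $Z_n$ make this uniform in $x$, which is 3. Under 3, $H_n(0)=\Phi(-Z_n)+o_p(1)$, which gives 4 and hence 1. □

Thus two limiting error rates determine the local shape of the prior. By (a), some power law makes the equal-tailed 95% interval miss on one side with limiting probability 1% and on the other with limiting probability 4%. Total coverage at one point therefore does not imply local uniformity.

**4. A single credible interval.** Fix $0\le\alpha<\beta\le1$ with $\beta-\alpha<1$, so that one-sided intervals are included. Again we begin with the limiting problem. For a prior $\nu$ on a normal mean, write

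$$C(\lambda,x,s)=\mathbb P\{H(x,x+sZ,s)<\lambda\},\qquad 0<\lambda<1,$$

with $C(0,x,s)=0$ and $C(1,x,s)=1$. Let $w_\lambda=\Phi^{-1}(\lambda)$.

THEOREM 3. *Let $\nu$ be a nonzero measure of polynomial growth. If*

$$C(\beta,x,s)-C(\alpha,x,s)=\beta-\alpha\tag{7}$$

*for all $s>0$ and all nonatoms $x$ of $\nu$, then $\nu$ is a multiple of Lebesgue measure.*

PROOF. If $\nu$ had no mass on one side of a nonatom, the left side of (7) would be 0 or 1. So the support is unbounded in both directions. For every $x$, the function $H(x,\cdot,s)$ therefore decreases from 1 to 0. Its derivative is $s^{-2}$ times the posterior covariance of $u$ and $1\{u\le x\}$, and is strictly negative.

*One-sided intervals.* Here $C(\lambda,x,s)=\lambda$ for one $\lambda\in(0,1)$, so $H(x,x-sw_\lambda,s)=\lambda$. Equivalently,

$$\int\psi\Big(\frac{u-x}{s}\Big)d\nu(u)=0,\qquad\psi(v)=(1\{v\le0\}-\lambda)\,\phi(v+w_\lambda).$$

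Note that $\int\psi=0$ and $\int v\psi(v)\,dv<0$. Integrating in $x$ against a smooth function $\chi$ of compact support gives

$$\iint\frac{\chi(u-sv)-\chi(u)}{s}\,\psi(v)\,dv\,d\nu(u)=0.$$

Let $s\to0$. Dominated convergence gives $\int\chi'\,d\nu=0$ for every $\chi$, so $\nu$ is uniform.

From now on $0<\alpha<\beta<1$.

*There are no atoms.* Letting $x$ decrease to an atom $x_0$ through nonatoms shows that (7) holds at $x_0$. But $H(x_0,x_0+sZ,s)\to1$ as $s\to0$, so the left side of (7) would tend to 0.

*A differential equation.* Fix $s$, and define continuous functions $a(x)<b(x)$ by $H(x,a,s)=\beta$ and $H(x,b,s)=\alpha$. Then (7) reads

$$\Phi\Big(\frac{b-x}{s}\Big)-\Phi\Big(\frac{a-x}{s}\Big)=\beta-\alpha.\tag{8}$$

The value $b(x)$ is the zero in $y$ of

$$G(x,y)=\int(1\{u\le x\}-\alpha)\,\phi((y-u)/s)\,d\nu(u).$$

Both $G$ and $\partial_yG$ are jointly continuous, and $\partial_yG<0$ at the zero. For $x<x'$, the mean value theorem gives

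$$0=\int_x^{x'}\phi((b(x')-u)/s)\,d\nu(u)+\partial_yG(x,\xi)\,(b(x')-b(x)),$$

with $\xi$ between $b(x)$ and $b(x')$. Summing over fine partitions, we find

$$db=g_b\,d\nu,\qquad g_b(x)=-\phi((b-x)/s)\big/\partial_yG(x,b).$$

Similarly $da=g_a\,d\nu$. The chain rule for continuous functions of bounded variation, applied to (8), now gives

$$A(x,s)\,d\nu(x)=B(x,s)\,dx,\tag{9}$$

where the coefficients

$$A=\phi\Big(\frac{b-x}{s}\Big)g_b-\phi\Big(\frac{a-x}{s}\Big)g_a,\qquad B=\phi\Big(\frac{b-x}{s}\Big)-\phi\Big(\frac{a-x}{s}\Big)$$

are continuous in $x$.

Where $A(\cdot,s)\ne0$, the measure $\nu$ has the continuous density $h=B/A$. If $h$ is $C^j$ there, then $G$ and $\partial_yG$ are $C^{j+1}$. So are $a,b,A,B$, by the implicit function theorem, and hence so is $h$. Thus $h$ is infinitely differentiable there.

*Smooth positive densities.* Suppose $\nu$ has a smooth positive density $h$ near $x$. Put $\kappa_1=h'(x)/h(x)$ and $\kappa_2=h''(x)/h(x)$. We make the usual matching prior expansion. Taylor's theorem for $h$ gives, uniformly for bounded $w$,

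$$H(x,x-sw,s)=\Phi(w)-\phi(w)\big[\kappa_1s+(\kappa_1^2-\tfrac12\kappa_2)ws^2\big]+O(s^3).$$

This equals $\lambda$ at a point $w=w_\lambda+\kappa_1s+O(s^2)$, and $C(\lambda,x,s)=\Phi(w)$ at that point. Therefore

$$C(\lambda,x,s)=\lambda+\phi(w_\lambda)\big[\kappa_1s-\tfrac12\kappa_2w_\lambda s^2\big]+O(s^3).$$

If $\alpha+\beta\ne1$, (7) forces $h'=0$. If $\alpha+\beta=1$, it forces $h''=0$. In either case, $h$ is affine on any interval where it is smooth and positive.

Two cases remain.

*Case 1: for every $x$, $B(x,s)\ne0$ for some $s$.* Let $V$ be the open set of $x$ such that $A(x,s)\ne0$ for some $s$. It is nonempty by (9). On $V$ there is a smooth density $h$, and $A(x,s)h(x)=B(x,s)$ for *every* $s$. So $h$ is positive on $V$, and hence affine on each component.

Suppose a component had a finite endpoint $x_0$. Then $A(x_0,s)=0$ for all $s$. Since $h$ stays bounded as $x\to x_0$ within the component, $B(x_0,s)=0$ for all $s$, a contradiction. Thus $V=\mathbb R$. A positive affine function on $\mathbb R$ is constant.

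*Case 2: at some point, say 0, $B(0,s)=0$ for all $s$.* By (8), $b(0)=-a(0)=sz$, where $2\Phi(z)-1=\beta-\alpha$. These are equations of the form (4), with $z_1=z$ and $z_2=-z$. By Theorem 1, $\nu$ is a multiple of a power law. If $\alpha+\beta=1$, Lebesgue measure satisfies the same equations, and uniqueness finishes the proof.

Otherwise $h'=0$ away from 0. We may then take $h=1$ on the right and $h=1+\eta$ on the left. For $x>0$ and $s=1$, the solution $w=w(\lambda,x)$ of $H(x,x-w,1)=\lambda$ satisfies

$$C(\lambda,x,1)=\Phi(w)=\lambda-\eta(1-\lambda)\Phi(w-x).$$

As $x\to\infty$, $w(\lambda,x)\to w_\lambda$, so $\Phi(w(\beta,x)-x)/\Phi(w(\alpha,x)-x)\to\infty$. Hence (7) requires $\eta=0$. □

A set $S$ is *porous at* $\theta$ if $\limsup_{y\to\theta}\operatorname{dist}(y,S)/|y-\theta|>0$. A *σ-porous* set is a countable union of sets that are porous at each of their points. Such a set has Lebesgue measure zero and is of the first category.

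THEOREM 4. *Let the model be regular and $P$ proper, and let $0\le\alpha<\beta\le1$ with $\beta-\alpha<1$. Let $E$ be the set of $\theta$ in the support of $P$ at which*

$$C_n(\beta,\theta)-C_n(\alpha,\theta)\to\beta-\alpha.$$

*Then $E$ contains every point at which $P$ is locally uniform, and the other points of $E$ form a σ-porous set. If $0<\alpha<\beta<1$, this set also has prior probability zero.*

PROOF. The first assertion is contained in Theorem 2.

In the two-sided case we first show that each $\theta\in E$ satisfies, for some $N$,

$$P[\theta-2r,\theta+2r]\le N\min\{P[\theta-r,\theta],\,P(\theta,\theta+r]\},\qquad 0<r\le1/N.\tag{10}$$

Lemma 1 shows that $P$ is doubling at $\theta$. Suppose $P_{r_j}(0,1]\to0$ for some $r_j\to0$. Then some tangent has $\nu_+[0,1)=0$, while 0 is in the support of $\nu_-$. The limit in law of $H_n(\theta)$ given by Lemma 2 then tends to 1 as $s\to0$. For small $s$ this contradicts $\theta\in E$. The left side is treated in the same way, and (10) follows.

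Let $S_{k,N}$ be the set of $\theta\in E$ at which the coverage of the interval is within $1/k$ of $\beta-\alpha$ for all $n\ge N$. In the two-sided case require (10) as well. Then $E=\bigcup_NS_{k,N}$ for every $k$. Let $S^*_{k,N}$ consist of the points of $S_{k,N}$ at which $S_{k,N}$ is porous. The union $S^*$ of these sets is σ-porous.

Take a point of $E\setminus S^*$, and call it 0. For each $k$ it lies in some $S_{k,N}$ that is not porous at 0. Given $r_j\to0$ and $x$, we can therefore find $\theta_j\in S_{k,N}$ with $\theta_j/r_j\to x$. The coverage at $\theta_j$ is within $1/k$ of $\beta-\alpha$ for all $n\ge N$.

If $P$ were not doubling at 0, Lemma 1 would make these coverages converge along a subsequence. The limit would be $0$, $\Phi(x-z_0)$ or $1-\Phi(x-z_0)$, according to the type of interval. Since $k$ is arbitrary, it would equal $\beta-\alpha$ for every $x$, which is impossible.

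So $P$ is doubling at 0. Let $\nu$ be any tangent and $x$ a nonatom of $\nu$. The law of $H(x,x+sZ,s)$ has no atom in $(0,1)$. By Lemma 2, the coverages at $\theta_j$ converge to the left side of (7). Since $k$ is arbitrary, (7) holds. By Theorem 3 every tangent is uniform, so $P$ is locally uniform at 0.

It remains to show that $S^*_{k,N}$ is $P$-null in the two-sided case. Write $S=S_{k,N}$. By (10), no point of $S$ is an atom. If $y$ is approached from the left by points of $S$, then (10) gives $P\{y\}\le NP[y-2r,y)\to0$. The same holds from the right. So the closure $\bar S$ contains no atoms.

Let $\theta\in S^*_{k,N}$. There are $\eta>0$ and arbitrarily small $r$ for which $(\theta,\theta+r)$, or its mirror image, contains an open interval $J$ of length $\eta r$ disjoint from $S$. Consider the first possibility. Sliding $J$ towards $\theta$, we may take $J=(y,y+\eta r)$ with $y\in\bar S$. For $y'\in S\cap[\theta,y]$, repeated use of (10) gives

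$$P(y',y'+\eta r/2]\ge cP[\theta-r,\theta+r],$$

where $c>0$ depends only on $N$ and $\eta$. Letting $y'\to y$ gives $P(J)\ge cP[\theta-r,\theta+r]$. Thus $\theta$ is not a $P$-density point of $\bar S$. Such points of $\bar S$ form a $P$-null set by the Lebesgue–Besicovitch theorem. □

**5. An exceptional set of dimension one.** The exceptional set in Theorem 4 cannot be given any nontrivial bound on its dimension.

THEOREM 5. *For each $\alpha,\beta$ as in Theorem 4, there is a proper prior with a positive density for which $E=\Theta$, while local uniformity fails on a compact set of Hausdorff dimension one.*

PROOF. Apply Theorem 2(a), adding an auxiliary level if the interval is one-sided. The bijection there is continuous, and so is a homeomorphism by invariance of domain. The power laws giving limiting coverage $\beta-\alpha$ thus form a curve through $(1,\frac12)$. Choose a continuous nonconstant path $(\rho(y),p(y))$, $y\in\mathbb R$, on this curve, equal to $(1,\frac12)$ outside $0<y<1$.

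Put $p_+=p$ and $p_-=1-p$. For $\tau,t>0$ define

$$y_t=-\frac{\log t}{\tau},\qquad e_\tau(t)=\exp\Big\{-\tau\int_0^{y_t}(\rho(y)-1)\,dy\Big\},\qquad g_\tau(\pm t)=2p_\pm(y_t)\,e_\tau(t).$$

The function $g_\tau$ is positive and continuous. It equals 1 outside $(-1,1)$ and is constant on $[-e^{-\tau},e^{-\tau}]$. As $\tau\to\infty$, with $\pm$ the sign of $u$,

$$g_\tau(tu)/e_\tau(t)-2p_\pm(y_t)|u|^{\rho(y_t)-1}\to0\quad\text{in }L^1_{\rm loc}(du),\text{ uniformly in }t.\tag{11}$$

Indeed, the path is uniformly continuous, and both terms are bounded by $2\max(|u|^{\min\rho-1},|u|^{\max\rho-1})$. Taking $t=1$, we may choose $\tau_k\to\infty$ with $\int|g_{\tau_k}-1|\le2^{-k}$. Set $\varepsilon_k=e^{-\tau_k}/(k+1)$.

At stage 0, take a compact interval $J_0$ and a positive continuous integrable function $h_0$ on $\Theta$, constant within some distance $d_0>0$ of $J_0$. At stage $k$, divide each interval of stage $k-1$ into $m_k$ equal cells of half-length $r_k$. On the cell with centre $c$, multiply $h_{k-1}(\theta)$ by $g_{\tau_k}((\theta-c)/r_k)$. Call the result $h_k$. The intervals of stage $k$ are $|\theta-c|\le\varepsilon_kr_k$. Note that $h_k$ is constant within distance $d_k=k\varepsilon_kr_k$ of each of them. Choose $m_k$ so large that

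$$k^2r_k\le d_{k-1},\qquad m_k\ge(\varepsilon_1\cdots\varepsilon_k)^{-k}.$$

Let $\Delta$ be the intersection of the stages. The gaps at stage $k$ are at least $r_k$, and

$$m_kr_k=\frac{\varepsilon_1\cdots\varepsilon_{k-1}|J_0|}{2m_1\cdots m_{k-1}}.$$

The standard bound for Cantor sets [Falconer (1990), Example 4.6] gives

$$\dim\Delta\ge\liminf_k\frac{\log(m_1\cdots m_{k-1})}{-\log(m_kr_k)}=1.$$

On each cell of stage $i$ we have $\int|h_i-h_{i-1}|\le2^{-i}\int h_{i-1}$. Hence $h_k$ converges in $L^1$ to some $h$. For any interval $J$, iterating the same inequality gives

$$\int_J|h-h_k|\le O(2^{-k})\int_{J'}h_k,\tag{12}$$

where $J'$ is $J$ enlarged by $2\sum_{i>k}r_i\le4r_{k+1}$. Let $P$ have density proportional to $h$. Off $\Delta$ the density is positive and continuous, so those points belong to $E$.

Take $\theta\in\Delta$ and $r\to0$, and define $k$ by $(k+1)r_{k+1}\le r<kr_k$. By (12), we may replace $h$ by $h_k$ in finding the limits of $P_r$. Along subsequences there are three possibilities.

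- If $r\le\sqrt k\,\varepsilon_kr_k$, then $r=o(d_k)$ and the limit is uniform.
- If $r>\sqrt k\,\varepsilon_kr_k$ and $r=o(r_k)$, then $\theta$ is within $o(r)$ of the centre of its cell. By (11), a subsequence converges to a power law on the path.
- If $r/r_k$ is bounded below, then still $r=o(d_{k-1})$. On this scale $h_k$ differs from the constant $h_{k-1}$ by a relative $L^1$ error $O(2^{-k})$, so the limit is uniform.

Thus $P$ is doubling at $\theta$ and all its tangents lie on the path. Lemma 2 gives $\theta\in E$. Finally, $r=r_ke^{-\tau_ky}$ with $0<y<1$ produces the tangent with parameters $(\rho(y),p(y))$. So $P$ is not locally uniform at $\theta$. □

**6. Binary fraction priors.** A binary fraction prior gives mass $2^{-m}q(m)$ to each $j/2^m\in(-1,1)$ with $j$ odd, where $q$ is a probability distribution on $m\ge1$. Hartigan (1996, Theorem 2) determines when it is locally uniform at 0. His introduction also states that $q(m)=1/(m(m+1))$ gives local uniformity at every nonatom. The proof below shows that this further statement is incorrect.

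THEOREM 6. *Let the model be regular with $\Theta\supset(-1,1)$, and let $P$ be a binary fraction prior with $q(m)>0$ for infinitely many $m$. For each $\alpha,\beta$ as in Theorem 4, the coverage of $[Q_n(\alpha),Q_n(\beta))$ fails to converge to $\beta-\alpha$ at Lebesgue almost every $\theta\in(-1,1)$.*

PROOF. Put $\bar q(m)=\sum_{i\ge m}q(i)$ and $\varepsilon_m=q(m)/\bar q(m)<1$. Since $\prod(1-\varepsilon_m)=0$, we have $\sum\varepsilon_m=\infty$. When $q(m)>0$, let $b_m$ be the power of 2 in $(\varepsilon_m/4,\varepsilon_m/2]$, and put $r_m=2^{-m}b_m$. Let $A_m$ be the union of the intervals $[a,a+r_m)$ over the atoms $a$ with denominator $2^m$.

For $\theta$ uniform on $(-1,1)$, the event $A_m$ has probability $b_m/2$. It says that the $m$th binary place of $\theta+1$ is 1 and the next $\log_2(1/b_m)$ places are 0. Any two of these events are independent or disjoint. The Borel–Cantelli lemma for nonpositively correlated events shows that almost every $\theta$ lies in infinitely many of them.

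If $\theta\in[a,a+r_m)$, then $[\theta-r_m,\theta+r_m]$ contains $a$ and lies inside $(a-2r_m,a+2r_m)$. The latter interval has no other atom with denominator at most $2^m$. For $i>m$, it has at most $4r_m2^i$ atoms with denominator $2^i$. Their total mass is at most $4r_m\bar q(m)\le2P\{a\}$.

So one atom carries at least a third of the mass of $[\theta-r_m,\theta+r_m]$. Hence $P$ fails to be locally uniform at almost every $\theta$. By Theorem 4, $E$ has Lebesgue measure zero. □

Failure of posterior normality alone would leave open the possibility that an interval of some particular level still has the right limiting coverage. Theorem 4 excludes this at almost every point.

The results concern a scalar parameter and coverage that converges. I do not know whether Theorem 4 remains true for equal-tailed intervals when the coverage is only required to be asymptotically at least $\beta-\alpha$.
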